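# Every Alternative Has a Veto: Sampled Pragmatic Adaptation of Long Responses Is the Weakest Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled Pragmatic Adaptation (SPA) reweights a language model through a KL projection built from $N$ alternative readings of a query. We ask which speaker this projection produces when it is applied to all responses of length $T$. The answer is classifier-free guidance against a geometric mixture of the alternatives, with the mixture chosen to change the model as little as possible. If log-likelihood ratios have sub-Gaussian fluctuations of order $\sqrt T$, then $n$ rounds of SPA come within $O(T/n+\sqrt{T\log N}+\log N)$ of this *weakest guidance* in symmetrized KL divergence. The middle term is sharp. For finite-context models, the divergence from SPA to the limiting guidance is at most $\frac r2\log T+O(1)$ for an explicit integer $r<N$, with equality under a nondegeneracy condition. To leading order, SPA therefore ignores how often an alternative is sampled, and further alternatives can only weaken it. When the alternatives surround the query, its per-token effect vanishes.

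## 1 Introduction

A language model can make its response more specific by contrasting the user's query with other things the user might have asked. SPA (Anonymous, 2026) does this at inference time. It samples alternative meanings, couples them to the model's responses by iterative proportional fitting (IPFP), and uses the resulting potential to reweight the response distribution.

Consider a request for a moderately formal letter. If all eight sampled alternatives ask for a casual letter, SPA makes the letter more formal. Now replace one alternative with a request for a very formal letter. One might expect the remaining seven to preserve most of the effect. In the model of Section 4 they do not. The excess of formal words drops from order $T$ to about $1.15\sqrt T$, where $1.15$ is the $7/8$ quantile of the normal distribution.

This example raises our question: *which speaker does the minimum-intervention principle define when responses are long?* The SPA paper avoids the complete response space by using candidate lists or projecting token by token. Its limit theorems fix the response space and let $N$ grow. The difficulty with long responses is that the potential is fitted where the literal model has its mass, whereas the adapted speaker can live on a set of exponentially small literal probability.

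Our contributions are as follows:

- We identify the adapted speaker as the weakest guidance against the alternatives. The bound holds at every length and recursion depth under a concentration hypothesis (Theorem 1).
- We show that SPA nearly maximizes the guaranteed reduction in KL risk when the literal model is contaminated by an unknown mixture of the alternatives.
- For finite-context models, we determine the logarithmic gap between SPA and guidance, and the $\sqrt T$ term through which sample frequencies act (Theorem 2).
- We show that symmetric $d$-dimensional neighborhoods switch SPA off near $N=2d$. For compositional neighborhoods, subexponentially many samples can lead to a limit different from population SPA.

## 2 Related Work

**Pragmatic reasoning and RSA.** SPA builds on the Rational Speech Act model (Frank & Goodman, 2012). Its recursion is related to Sinkhorn scaling by P. Wang et al. (2020) and to rate–distortion theory by Zaslavsky et al. (2020). Cohn-Gordon et al. (2018) compare global and incremental speakers, and J. Wang et al. (2020) analyze a new scaling at each round of teaching. The closest work is the SPA paper, which proves consistency and asymptotic normality in $N$. We study the dependence on response length.

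**Guidance and robust decoding.** Classifier-free guidance is due to Ho & Salimans (2022), and Sanchez et al. (2023) apply it to language models. Max–min objectives with a KL penalty appear in Chakraborty et al. (2024) and Son et al. (2025). The latter choose reward weights by minimizing a log-partition function. Proposition 1 is the same convex duality. Our contribution is that SPA approximately solves this max–min problem, although its definition averages over alternatives.

**Regularized transport and conditional limits.** Low-temperature limits of entropic potentials are known for fixed marginals (Nutz & Wiesel, 2022; Altschuler et al., 2022). Lemma 2 is a variant of that phenomenon. The classical contraction bound for IPFP (Franklin & Lorenz, 1989) deteriorates exponentially with $T$ here. Sublinear rates for the coupling or its marginals (Léger, 2021; G. Wang, 2026) do not directly control the rare responses we need. Theorem 2 draws on Gibbs conditioning (Csiszár, 1984), dominating points (Ney, 1983), and the smoothing method of Stone (1965).

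## 3 Adapting complete responses

Let $\mathcal U$ be a finite response set, usually $\Omega^T$ for a vocabulary $\Omega$. Write $\nu=S_0(\cdot\mid\mathbf m^\star)$ for the literal speaker and $q_i=S_0(\cdot\mid\mathbf m_i)$ for the $N\ge2$ alternatives. These distributions are strictly positive, and alternatives may repeat. We write $D$ for KL divergence and $J(P,Q)=D(P\|Q)+D(Q\|P)$.

Starting from $\gamma^0=0$, SPA iterates

$$
\gamma^{n+1}(u)=\log\nu(u)-\log\frac1N\sum_{i=1}^N\frac{q_i(u)}{\sum_{u'}q_i(u')e^{\gamma^n(u')}},
\qquad S^n\propto\nu e^{\gamma^n}. \tag{1}
$$

By the classical IPFP theorem, the potentials converge to a fixed point (Anonymous, 2026, Proposition 1). The adapted speaker is $S^\star=S^\infty$.

### 3.1 The weakest guidance

Define the *contrast* against alternative $i$ by

$$
h_i(u)=\log\frac{\nu(u)}{q_i(u)}-D(\nu\|q_i).
$$

It measures how much better $u$ separates the query from that alternative than an average literal response does. In particular, $\mathbb E_\nu h_i=0$. For $\lambda$ in the simplex $\Delta_N$, put

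$$
h_\lambda=\sum_i\lambda_ih_i,\qquad K(\lambda)=\log\mathbb E_\nu e^{h_\lambda},\qquad
G_\lambda=\nu e^{h_\lambda-K(\lambda)}\propto\frac{\nu^2}{\prod_iq_i^{\lambda_i}}.
$$

Thus $G_\lambda$ is sequence-level classifier-free guidance at scale two. Its strength is $K(\lambda)=D(\nu\|G_\lambda)$.

**Definition 1 (Weakest guidance).** Let $\lambda^\star$ minimize the convex function $K$ on $\Delta_N$. The weakest guidance is $G=G_{\lambda^\star}$, with strength $K^\star=K(\lambda^\star)$. The alternatives *surround* the query if $\nu\propto\prod_iq_i^{\lambda_i}$ for some $\lambda\in\Delta_N$.

**Proposition 1 (Max–min characterization).** *The distribution $G$ is the unique maximizer of*

$$
V(P)=\min_i\mathbb E_Ph_i-D(P\|\nu),
$$

*and $V(G)=K^\star$. Every $i$ satisfies $\mathbb E_Gh_i\ge\mathbb E_Gh_{\lambda^\star}=J(G,\nu)$. Moreover, $K^\star=0$ if and only if the alternatives surround the query, in which case $G=\nu$.*

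Both $G$ and $K^\star$ depend only on the convex hull of the contrasts. Repeating an alternative changes neither, and adding one cannot increase $K^\star$.

### 3.2 Relation between SPA and guidance

Call the contrasts *$v$-concentrated*, for $v>0$, if

$$
\log\mathbb E_Pe^{s(h_i-\mathbb E_Ph_i)}\le vs^2/2\qquad\text{for all }i\text{ and }s\in\mathbb R,
$$

whenever $P=\nu$ or $P=G_\lambda$ with $\lambda\in\Delta_N$.

Suppose tokens are independent under $\nu$ and each $q_i$, with per-token log-ratios bounded by $B$ in absolute value. Then each $G_\lambda$ is a product, and Hoeffding's lemma gives $v=B^2T$. Finite-context models also have $v=O(T)$ (Appendix B).

**Theorem 1 (SPA is the weakest guidance).** *Suppose the contrasts are $v$-concentrated. For $n\in\{1,2,\dots,\infty\}$, set*

$$
\varepsilon_n=\frac{16v}{n}+13\sqrt{v\log N}+3\log N.
$$

*Then*

$$
J(S^n,G)\le\varepsilon_n,\qquad
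|D(\nu\|S^n)-K^\star|\le\varepsilon_n,\qquad
V(S^n)\ge K^\star-\varepsilon_n. \tag{2}
$$

*More generally, every $\lambda\in\Delta_N$ satisfies $J(S^n,G_\lambda)\le\varepsilon_n+\delta(\lambda)$, where $\delta(\lambda)=\max_i\mathbb E_{G_\lambda}(h_\lambda-h_i)$.*

The proof is in Appendix A. If $v=O(T)$, the error per token vanishes whenever $n\to\infty$ and $\log N=o(T)$. The number of rounds needed for a given per-token accuracy does not grow with $T$.

**When the correction helps.** Suppose the literal model is a geometric blend of a correct response distribution $p$ and the alternatives:

$$
\nu\propto p^{1/(1+t)}\Big(\prod_iq_i^{\lambda_i}\Big)^{t/(1+t)},
$$

where $\lambda\in\Delta_N$ and $t\ge1$ are unknown. Equivalently, $p\propto\nu e^{th_\lambda}$. The risk reduction achieved by a speaker $P$ is then

$$
D(\nu\|p)-D(P\|p)=t\,\mathbb E_Ph_\lambda-D(P\|\nu)\ge tV(P).
$$

Equality holds for $t=1$ and the worst $\lambda$. No speaker can therefore guarantee a reduction greater than $K^\star$. By (2), SPA guarantees $K^\star-\varepsilon_n$ whenever this number is nonnegative. For this contamination model, that answers the SPA paper's question about downstream risk.

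### 3.3 Sharp limits for finite-context models

Fix the alternatives and let $T\to\infty$. Assume that, given the meaning, each next-token distribution is a fixed positive function of the last $k$ response tokens. The first $k$ tokens have a fixed positive distribution. Then

$$
\Lambda(\lambda)=\lim_{T\to\infty}T^{-1}\log\mathbb E_\nu e^{h_\lambda}
$$

exists and is convex and analytic on $\mathbb R^N$.

Let $\kappa=\min_{\Delta_N}\Lambda$, and let $\mathcal L$ be the set of minimizers. Fix $\bar\lambda\in\mathcal L$ and write $\bar G=G_{\bar\lambda}$. The *binding* alternatives form the set

$$
A=\{i:\partial_i\Lambda(\bar\lambda)=\min_j\partial_j\Lambda(\bar\lambda)\},
$$

which contains the support of $\bar\lambda$. Put $y_i=h_i-h_{\bar\lambda}$ and $Y=(y_i)_{i\in A}$. Under $\bar G$, the vector $Y/\sqrt T$ has a centered Gaussian limit. Let $\Sigma$ be its covariance, $\mathcal E$ the range of $\Sigma$, and $r=\dim\mathcal E$. Since $\langle\bar\lambda,Y\rangle=0$, we have $r\le|A|-1$.

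Call the model *regular* if every $\lambda\in\mathcal L$ has at least $r+1$ nonzero entries. This holds, for example, if the minimizer is unique and positive on $A$.

Finally, let $Z\sim\mathcal N(0,\nabla^2\Lambda(0))$, and let $\beta$ minimize

$$
\Psi(b)=\mathbb E\max_i(b_i-Z_i)\qquad\text{subject to }\sum_ib_i=0.
$$

Lemma 2 shows that $\beta$ exists and is unique.

**Theorem 2 (Logarithmic gap and second-order term).** *In a finite-context model,*

$$
\max_u\log\frac{S^\star(u)}{\bar G(u)}\le\frac r2\log T+O(1) \tag{3}
$$

*and*

$$
D(\nu\|S^\star)=\kappa T+\Big(\Psi(\beta)-\max_{\lambda\in\mathcal L}\langle\lambda,\beta\rangle\Big)\sqrt T+o(\sqrt T). \tag{4}
$$

*If the model is regular, then*

$$
D(S^\star\|\bar G)=\frac r2\log T+O(1). \tag{5}
$$

*In that case there are deterministic $x_T\in\mathcal E$ with $\mathbb E_{S^\star}|Y-x_T|=O(1)$. The points $x_T/\sqrt T$ converge to the unique minimizer of $x\mapsto\max_{i\in A}(\beta_i-x_i)$ on $\mathcal E$.*

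The proof is in Appendix B. In a regular model, SPA is guidance with $r$ statistics of the response pinned to constant precision. Each pinned statistic costs $\frac12\log T$ nats.

### 3.4 Adaptation for candidate lists

The implemented utterance-level method renormalizes the speakers on a candidate list. This leaves the differences $h_i(u)-h_i(u')$ unchanged. When the literal model is confident, each alternative has an exact veto, with no assumption on length or concentration.

**Proposition 2 (Exact veto).** *If $\nu(u_0)\ge1-1/(2N)$, then every $u\ne u_0$ satisfies*

$$
\frac{S^\star(u_0)}{S^\star(u)}\ge\sum_ie^{h_i(u_0)-h_i(u)}.
$$

*Hence $u$ can outrank $u_0$ only if $h_i(u)>h_i(u_0)$ for every $i$.*

## 4 Examples

**A single scale.** Let tokens be independent signs, uniform under $\nu$ and with probabilities proportional to $e^{\theta_iw}$ under $q_i$, where $\theta_i\ne0$. With $X=\sum_tw_t$, the contrasts are $h_i=-\theta_iX$. If all $\theta_i$ are negative, then $G\propto\exp(X\min_i|\theta_i|)$, which shifts $X$ by order $T$.

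Suppose instead that exactly $j$ of the $\theta_i$ are negative, with $0<j<N$. The query is surrounded, and the model is regular with $r=1$. Here $\Psi(\beta)=\mathbb E\phi(\xi)$, where $\xi$ is standard normal and $\phi(x)=\max_i(\beta_i+\theta_ix)$. The first-order condition for $\beta$ gives $\Pr(\phi'(\xi)<0)=j/N$. So $\phi$ is minimized at the normal quantile $z_{j/N}$, and Theorem 2 yields

$$
X/\sqrt T\longrightarrow z_{j/N}\qquad\text{in probability under }S^\star.
$$

The response reports the rank of the query among its alternatives, whatever their distances from it. In a general surrounded model, the corresponding minimizer is a Monge–Kantorovich rank with Gaussian reference (Chernozhukov et al., 2017).

Now take $|\theta_i|=\theta$ and $j=1$, so that $v=\theta^2T$ and $G=\nu$. By (4),

$$
J(S^\star,G)\ge D(\nu\|S^\star)\sim\sqrt v\;\mathbb E|\xi-z_{1/N}|.
$$

Since $|z_{1/N}|\sim\sqrt{2\log N}$, the term $\sqrt{v\log N}$ in Theorem 1 is optimal up to its constant.

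**Low-dimensional neighborhoods.** Let tokens be i.i.d., with law $\nu_1$ for the query and law proportional to $\nu_1e^{\theta_i}$ for alternative $i$. Draw the $\theta_i$ independently from an even density on a $d$-dimensional space of $\nu_1$-centered functions.

**Corollary 1 (Too many alternatives).** *The limit $\kappa=\lim_TD(\nu\|S^\star)/T$ is nonincreasing in $N$ along every sample sequence, and*

$$
\Pr(\kappa>0)=2^{1-N}\sum_{j=0}^{d-1}\binom{N-1}{j}.
$$

*Proof.* By Theorem 2, $\kappa=\min_\lambda\log\mathbb E_{\nu_1}\exp(-\sum_i\lambda_i\theta_i)$. This is nonincreasing in $N$, and vanishes exactly when $0\in\operatorname{conv}\{\theta_i\}$. Wendel (1962) proved that the displayed expression is the probability that the convex hull of $N$ independent points with an even density in $\mathbb R^d$ misses the origin. ∎

The probability equals $1/2$ at $N=2d$ and falls from near one to near zero in a window of order $\sqrt d$.

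**Compositional neighborhoods.** Let a meaning be a string of $T$ slots over a finite alphabet, with $S_0(u\mid\mathbf m)=\prod_tq(w_t\mid m_t)$. Assume $|\log q(w\mid m)-\log q(w\mid m')|\le B$. Sample the alternatives independently from a product distribution on slots. Let $G_{\rm avg}$ be guidance with uniform weights, which simply averages the alternatives' logits.

**Corollary 2 (SPA averages logits).** *With expectation over the sampled alternatives,*

$$
\mathbb E\,J(S^\star,G_{\rm avg})\le19B\sqrt{T\log N}+3\log N.
$$

*Proof.* For uniform $\lambda$, the quantity $\mathbb E_{G_\lambda}(h_\lambda-h_i)$ is a sum of $T$ terms bounded by $4B$ in absolute value. The $t$-th term depends only on the $t$-th slots of the alternatives, so the terms are independent. They have mean zero by exchangeability. Hoeffding's lemma and the maximal inequality recalled in Appendix A give $\mathbb E\delta(\lambda)\le4B\sqrt{2T\log N}$. Apply Theorem 1 with $v=B^2T$. ∎

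This limit can differ from population SPA. Take binary tokens, and let each query slot emit $1$ with probability $1/4$. Let each alternative slot use probability $1/8$ or $3/8$, chosen by a fair coin. The population mixture equals $\nu$, so the population potential is constant and the frequency of ones remains $1/4$.

As $N\to\infty$, however, the odds in each slot of $G_{\rm avg}$ converge to

$$
\frac{(1/3)^2}{\sqrt{(1/7)(3/5)}},
$$

which corresponds to a probability $g\approx0.275$. Let $N,T\to\infty$ with $\log N=o(T)$. Under the product measure $G_{\rm avg}$, a fixed deviation of the frequency from its mean has probability $e^{-\Omega(T)}$. Corollary 2 and the inequality $P(C)\log(1/Q(C))\le D(P\|Q)+\log2$ then show that the frequency converges to $g$ in probability under $S^\star$. In this example, sampled SPA needs exponentially many alternatives to approach its population limit.

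## 5 Conclusion

On long responses with concentrated contrasts, SPA is the weakest guidance that its alternatives allow. It changes the per-token behavior of the model only if some change improves discrimination against all of them at once. Sample frequencies enter at order $\sqrt T$, so the leading effect of a sampler is determined by the convex hull of what it produces.

These results concern the utterance-level projection and make no claim about the token-level variant. With unrestricted long-range dependence, bounded per-token log-ratios guarantee only $v=O(T^2)$, and Theorem 1 is then uninformative. How well the contrasts of deployed models concentrate is an empirical question.

## A Projection, offsets, and guidance

We first rewrite (1) in terms of one offset per alternative. For $b\in\mathbb R^N$, define a potential and a listener by

$$
\gamma_b=-\log\frac1N\sum_ie^{b_i-h_i},\qquad
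L_b(i\mid u)=\frac{e^{b_i-h_i(u)}}{\sum_je^{b_j-h_j(u)}}.
$$

Substituting $q_i\propto\nu e^{-h_i}$ in (1) gives $\gamma^n=\gamma_{b^n}$ for $n\ge1$. Here $b_i^1=-\log\mathbb E_\nu e^{-h_i}$ and $b^{n+1}=R(b^n)$, with

$$
R(b)_i=-\log\mathbb E_\nu e^{\gamma_b-h_i}=b_i-\log\big(N\,\mathbb E_\nu L_b(i\mid\cdot)\big). \tag{6}
$$

The first expression shows that $R$ preserves coordinatewise order and commutes with adding constants. The limit $b^\star=b^\infty$ satisfies $\mathbb E_\nu L_{b^\star}(i\mid\cdot)=1/N$. It therefore minimizes the convex function

$$
F(b)=-\mathbb E_\nu\gamma_b-\frac1N\sum_ib_i.
$$

Write $\operatorname{osc}b=\max b-\min b$. We will use the standard bound $\sqrt{2v\log N}$ on the expected maximum of $N$ centered $v$-sub-Gaussian variables, which needs no independence.

**Lemma 1 (The offsets equalize).** *If the contrasts are $v$-concentrated, then for $1\le n\le\infty$,*

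$$
\operatorname{osc}b^n\le16v/n+11\sqrt{v\log N}+2\log N.
$$

*Proof.* Fix $b$, an index $j$ with $b_j=\max b$, and $s\in[0,1]$. Then

$$
L_b(i\mid\cdot)\le\min\{1,e^{b_i-b_j+h_j-h_i}\}\le e^{s(b_i-b_j+h_j-h_i)}.
$$

Cauchy–Schwarz gives $\mathbb E_\nu e^{s(h_j-h_i)}\le e^{2vs^2}$. By (6),

$$
R(b)_i\ge b_i+s(\max b-b_i)-2vs^2-\log N. \tag{7}
$$

At the fixed point, this says

$$
s\operatorname{osc}b^\star\le2vs^2+\log N. \tag{8}
$$

Taking $s=\min\{1,\sqrt{\log N/(2v)}\}$ gives $\operatorname{osc}b^\star\le3\sqrt{v\log N}+\log N$.

Now put $x=b^n-b^\star$, $x'=b^{n+1}-b^\star$ and $d_n=\operatorname{osc}x$. The order properties of $R$ give $\min x\le x_i'\le\max x$, so $d_n$ is nonincreasing. Also,

$$
\max b^n-b_i^n\ge\max x-x_i-\operatorname{osc}b^\star.
$$

Together with (7) and (8), this gives $x_i'\ge x_i+s(\max x-x_i)-4vs^2-2\log N$. Hence

$$
d_{n+1}\le(1-s)d_n+4vs^2+2\log N.
$$

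As in the analysis of the Frank–Wolfe method (Jaggi, 2013), choose $s=2/(n+1)$. Then

$$
n(n+1)d_{n+1}\le(n-1)n\,d_n+16v+2n(n+1)\log N.
$$

Summing yields $d_n\le16v/n+\frac23(n+1)\log N$ for $n\ge2$, and so

$$
d_n\le16v/n+n\log N. \tag{9}
$$

This also holds for $n=1$, because $-v/2\le b_i^1\le0$ and (8) gives $\operatorname{osc}b^\star\le2v+\log N$.

Let $n_0=\lceil4\sqrt{v/\log N}\rceil$. Use (9) for $n\le n_0$, and use $d_n\le d_{n_0}$ otherwise. In both cases, $d_n\le16v/n+8\sqrt{v\log N}+\log N$. Adding the bound on $\operatorname{osc}b^\star$ finishes the proof. ∎

*Proof of Proposition 1.* Since $\partial_iK(\lambda)=\mathbb E_{G_\lambda}h_i$, optimality on the simplex gives

$$
\min_i\mathbb E_Gh_i=\mathbb E_Gh_{\lambda^\star}=D(G\|\nu)+K^\star=J(G,\nu).
$$

Thus $V(G)=K^\star$. For any $P$,

$$
V(P)\le\mathbb E_Ph_{\lambda^\star}-D(P\|\nu)=K^\star-D(P\|G),
$$

which proves optimality and uniqueness. Finally, $K(\lambda)=D(\nu\|G_\lambda)$ vanishes exactly when $\nu\propto\prod_iq_i^{\lambda_i}$. ∎

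*Proof of Theorem 1.* Shift $b^n$ so that its maximum is zero, which does not change $S=S^n$. Write

$$
\gamma=\gamma_{b^n},\qquad \underline h=\min_ih_i,\qquad \tau=\operatorname{osc}b^n+\log N,\qquad \sigma=\sqrt{2v\log N}.
$$

Lemma 1 gives $\tau+\sigma\le\varepsilon_n$. At every response,

$$
\underline h\le\gamma\le\underline h+\tau\le h_\lambda+\tau. \tag{10}
$$

The maximal inequality gives $-\sigma\le\mathbb E_\nu\underline h\le0$ and

$$
\mathbb E_{G_\lambda}(h_\lambda-\underline h)
\le\delta(\lambda)+\mathbb E_{G_\lambda}\max_i(\mathbb E_{G_\lambda}h_i-h_i)
\le\delta(\lambda)+\sigma. \tag{11}
$$

Normalizing constants cancel in $J$, so

$$
J(S,G_\lambda)=\mathbb E_S(\gamma-h_\lambda)+\mathbb E_{G_\lambda}(h_\lambda-\gamma)\le\tau+\sigma+\delta(\lambda).
$$

Proposition 1 gives $\delta(\lambda^\star)=0$. This proves both claims about $J$.

Next, $\log\mathbb E_\nu e^\gamma=K^\star+\log\mathbb E_Ge^{\gamma-h_{\lambda^\star}}$. By (10), (11) and Jensen's inequality, this lies in $[K^\star-\sigma,K^\star+\tau]$. Also $\mathbb E_\nu\gamma\in[-\sigma,\tau]$. The second claim in (2) follows from $D(\nu\|S)=\log\mathbb E_\nu e^\gamma-\mathbb E_\nu\gamma$. Finally,

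$$
V(S)\ge\mathbb E_S(\underline h-\gamma)+\log\mathbb E_\nu e^\gamma\ge K^\star-\tau-\sigma.\qquad∎
$$

*Proof of Proposition 2.* The marginal constraint gives

$$
\nu(u_0)L_{b^\star}(i\mid u_0)\ge\frac1N-(1-\nu(u_0))\ge\frac1{2N}\ge\nu(u).
$$

Insert this in the identity

$$
\frac{S^\star(u_0)}{S^\star(u)}=\frac{\nu(u_0)}{\nu(u)}\sum_iL_{b^\star}(i\mid u_0)\,e^{h_i(u_0)-h_i(u)}.\qquad∎
$$

## B Finite-context theory

Constants $c,C>0$ may change between occurrences. They depend on the model but not on $T$.

Let $f_i(a,w)$ be $\log[\nu(w\mid a)/q_i(w\mid a)]$ minus its stationary mean under $\nu$, where $a$ is a context. Then $h_i$ is the sum of $f_i$ along the response, plus a function of the first $k$ tokens and a convergent constant.

For $z\in\mathbb C^N$, form the matrix on contexts in which appending $w$ to $a$ has weight $\nu(w\mid a)e^{\langle z,f(a,w)\rangle}$. For real $z$, this matrix is primitive and its Perron root is $e^{\Lambda(z)}$. We use two standard consequences of Perron–Frobenius theory (Parry & Pollicott, 1990, Chapter 4).

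**(F1)** Each real $\lambda$ has a complex neighborhood on which $\Lambda$ is analytic and $e^{-T\Lambda(z)}\mathbb E_\nu e^{\langle z,h\rangle}$ converges uniformly. The limit is analytic and positive at $\lambda$.

**(F2)** If $x^\top\nabla^2\Lambda(\lambda)x=0$, then $\langle x,h-T\nabla\Lambda(\lambda)\rangle$ is bounded uniformly in the response and in $T$. This is the fact that a centered additive functional with zero asymptotic variance telescopes.

By (F1), under $G_\lambda$ the vector $(h-T\nabla\Lambda(\lambda))/\sqrt T$ converges to $\mathcal N(0,\nabla^2\Lambda(\lambda))$ with all moments. Deviations of order $T$ have exponentially small probability. This includes $\lambda=0$, where $G_0=\nu$ and $\nabla\Lambda(0)=0$.

Fact (F1) also gives $\nabla^2K=O(T)$ on compact sets. This proves the concentration inequality with $v=O(T)$ for $|s|\le1$. For $|s|>1$, it follows from $|h_i|\le CT$.

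The vector $Y$ has zero drift under $\bar G$. If $\widetilde Y$ denotes its orthogonal projection onto $\mathcal E$, then (F2) gives

$$
|Y-\widetilde Y|\le C. \tag{12}
$$

**Lemma 2 (Limit of the offsets).** *The minimizer $\beta$ exists and is unique. With the normalization $\sum_ib_i^\star=0$, we have $b^\star/\sqrt T\to\beta$ and $-\mathbb E_\nu\gamma_{b^\star}/\sqrt T\to\Psi(\beta)$.*

*Proof.* Since $\Psi(b)\ge\max b$, a minimizer exists on the zero-sum hyperplane. It also minimizes $\Psi(b)-\frac1N\sum_ib_i$ on $\mathbb R^N$. The right derivative in coordinate $i$ shows that $i$ attains $\max_j(\beta_j-Z_j)$ with probability at least $1/N$.

Let $\beta$ and $\tilde\beta$ be minimizers. On the support of $Z$, which is a subspace, define $\phi(z)=\max_i(\beta_i-z_i)$ and likewise $\tilde\phi$. Their midpoint is also a minimizer. By continuity, at every $z$ some index must therefore attain both maxima.

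Thus $\phi-\tilde\phi$ is continuous and takes finitely many values, so it equals a constant $a$. Evaluating where $i$ attains $\phi$ gives $\beta_i\ge\tilde\beta_i+a$. The reverse inequality follows by symmetry. The normalization forces $a=0$.

On the hyperplane, the convex functions $b\mapsto F(\sqrt T\,b)/\sqrt T$ converge pointwise to $\Psi$ by the central limit theorem with moments. They therefore converge locally uniformly. Since the limit has a unique minimizer, their minimizers and minimum values converge. ∎

**Lemma 3 (The pinning point).** *For every $b$,*

$$
m(b):=\min_{x\in\mathcal E}\max_{i\in A}(b_i-x_i)=\max_{\lambda\in\mathcal L}\langle\lambda,b\rangle,
$$

*and some minimizer $x(b)$ satisfies $|x(b)|\le C|b|$. In a regular model,*

$$
\max_{i\in A}(b_i-x_i)\ge m(b)+c|x-x(b)|\qquad(x\in\mathcal E), \tag{13}
$$

*and $x(b)$ is unique, positively homogeneous and Lipschitz in $b$. The constants do not depend on $b$.*

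*Proof.* We claim that $\mathcal L$ consists of the probability vectors on $A$ orthogonal to $\mathcal E$. For such a vector, $h_\lambda-h_{\bar\lambda}=\langle\lambda,Y\rangle$ is bounded by (12), so $\Lambda(\lambda)=\kappa$. Conversely, if $\lambda\in\mathcal L$, then $\Lambda$ is constant between $\bar\lambda$ and $\lambda$. The vanishing first derivative puts the support of $\lambda$ in $A$. The vanishing second derivative gives $\lambda^\top\Sigma\lambda=0$.

The formula for $m(b)$ and the existence of a minimizer now follow from linear programming duality. Hoffman (1952) proved that the distance to a nonempty polyhedron is at most a constant times the constraint violation, with the constant depending only on the constraint matrix. Apply this to the origin and the set $\{x\in\mathcal E:x_i\ge b_i-m(b)\text{ for }i\in A\}$ to obtain $|x(b)|\le C|b|$.

Suppose the model is regular. Choose a vertex $\lambda$ of $\mathcal L$ attaining $m(b)$, with support $I$. Complementary slackness gives $b_i-x(b)_i=m(b)$ for $i\in I$.

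Let $e_i$ be the $i$-th coordinate functional on $\mathcal E$. Because $\lambda$ is a vertex, the vectors $(1,e_i)$ for $i\in I$ are linearly independent. Regularity forces $|I|=r+1$, so these $e_i$ span the dual of $\mathcal E$.

For nonzero $z\in\mathcal E$, the coordinates $(z_i)_{i\in I}$ are therefore not all zero. They have $\lambda$-mean zero, so $\max_{i\in I}(-z_i)>0$. Compactness of the unit sphere and finiteness of the vertex set give $\max_{i\in I}(-z_i)\ge c|z|$. Taking $z=x-x(b)$ proves (13).

Uniqueness and homogeneity follow, as does $c|x(b')-x(b)|\le2\|b'-b\|_\infty$. ∎

**Lemma 4 (Small balls).** *For all $x\in\mathcal E$,*

$$
\bar G(|\widetilde Y-x|\le1)\le CT^{-r/2}.
$$

*For every $M$ there are $\rho,c>0$ such that, for large $T$ and all $x\in\mathcal E$ with $|x|\le M\sqrt T$,*

$$
\bar G(|\widetilde Y-x|\le\rho)\ge cT^{-r/2}.
$$

*Proof.* The case $r=0$ is trivial. Otherwise, let $\varphi_T$ be the characteristic function of $\widetilde Y$ on $\mathcal E$. Since $\Sigma$ is positive definite there, (F1) and Taylor expansion give an $\eta>0$ with

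$$
|\varphi_T(\xi)|\le Ce^{-cT|\xi|^2}\quad(|\xi|\le\eta),\qquad
\varphi_T(\xi/\sqrt T)\to e^{-\xi^\top\Sigma\xi/2}.
$$

Choose a Schwartz probability density $\chi$ on $\mathcal E$ that is positive on the closed unit ball and has Fourier transform supported in $|\xi|\le\eta$. The normalized square of the Fourier transform of a sufficiently narrow, nonnegative, even bump has these properties. Fourier inversion and dominated convergence give

$$
\sup_{x\in\mathcal E}\left|T^{r/2}\,\mathbb E_{\bar G}\chi(\widetilde Y-x)-g_\Sigma(x/\sqrt T)\right|\to0, \tag{14}
$$

where $g_\Sigma$ is the $\mathcal N(0,\Sigma)$ density on $\mathcal E$. This proves the upper bound.

Cover $\mathcal E$ by a lattice of unit balls and apply that bound. By the decay of $\chi$, the contribution of $\{|\widetilde Y-x|>\rho\}$ to $T^{r/2}\mathbb E_{\bar G}\chi(\widetilde Y-x)$ tends to zero as $\rho\to\infty$, uniformly in $x$ and $T$. Since $\chi$ is bounded and $g_\Sigma$ is bounded below on the ball of radius $M$, (14) gives the lower bound. ∎

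*Proof of Theorem 2.* Take $b=b^\star$ with zero sum, and set $x_T=x(b)$. By Lemmas 2 and 3, the quantities $b$, $m(b)$ and $x_T$ are $O(\sqrt T)$. Define

$$
W=h_{\bar\lambda}-\gamma_b-m(b)=\log\frac1N\sum_ie^{b_i-y_i}-m(b),\qquad \zeta=\mathbb E_{\bar G}e^{-W}.
$$

Then $S^\star=\bar Ge^{-W}/\zeta$. By (12), every response satisfies

$$
W\ge\max_{i\in A}(b_i-\widetilde Y_i)-m(b)-C\ge-C. \tag{15}
$$

For $i\notin A$, the variable $y_i$ has strictly positive drift under $\bar G$. Outside an event of exponentially small probability, all these indices therefore satisfy $b_i-y_i\le m(b)$. If in addition $|\widetilde Y-x_T|\le\rho$, then $W\le\rho+C$. Lemma 4 now yields

$$
cT^{-r/2}\le\zeta\le C. \tag{16}
$$

Equations (15) and (16) prove (3).

Next,

$$
D(\nu\|S^\star)=K(\bar\lambda)-m(b)+\log\zeta-\mathbb E_\nu\gamma_b.
$$

Here $K(\bar\lambda)=\kappa T+O(1)$ by (F1), and $\log\zeta=O(\log T)$ by (16). Lemmas 2 and 3 give $m(b)/\sqrt T\to m(\beta)$ and $-\mathbb E_\nu\gamma_b/\sqrt T\to\Psi(\beta)$. This proves (4).

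Finally, assume regularity and put $U=|\widetilde Y-x_T|$. Equations (13) and (15) give $W\ge cU-C$. Summing the upper bound of Lemma 4 over a lattice of unit balls gives

$$
\mathbb E_{\bar G}[Ue^{-W}]\le CT^{-r/2},\qquad \mathbb E_{\bar G}e^{-U}\le CT^{-r/2}.
$$

With (16), the first estimate gives $\mathbb E_{S^\star}U\le C$. By (12), $\mathbb E_{S^\star}|Y-x_T|=O(1)$. Lemmas 2 and 3 give $x_T/\sqrt T\to x(\beta)$.

The variational inequality for relative entropy and the second estimate give

$$
D(S^\star\|\bar G)\ge-\mathbb E_{S^\star}U-\log\mathbb E_{\bar G}e^{-U}\ge\frac r2\log T-C.
$$

Together with (3), this proves (5). ∎
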